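# An Exponential Channel-Depth Trade-Off for Exact Representation by Deep Convolutional Neural Networks on Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep convolutional networks with a bounded number of channels are known to be universal, which suggests that depth can replace channels. This paper shows that the replacement can have exponential cost for matrix and higher-order convolution. We consider ReLU networks with spatially shared biases, regular downsampling, and no padding inside the receptive field. We construct explicit functions that are represented with $n+4$ channels and depth $\mathcal O(n^3)$, but need depth at least $2^{n/(4C)-1}-1$ with $C$ channels, whatever the weights and filter sizes. The bound applies to exact representation, to reproducing the decision region, and to approximation with error below $1/2$ in the $W^{1,\infty}$ seminorm. It does not concern uniform or $L^p$ error. For every $C\ge 6$, depth $\mathcal O(n^52^{21n/C})$ suffices for these functions, so the order $n/C$ of the exponent is sharp.

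## 1. Introduction

Convolutional networks used in practice have many channels, whereas their approximation theory needs very few. Zhou [1, 2] proved universality for single-channel networks. Liu and Hou [3] studied multichannel deep convolutional neural networks (MDCNNs) with downsampling, and obtained convergence rates for ridge and Sobolev functions with at most four channels. Their channels work as registers: they hold the input, shift it, form a new ReLU unit, and accumulate a sum. They treated vectors, and closed by asking how matrix and higher-order convolutions behave, how MDCNNs relate to fully connected neural networks (FNNs), and how expressive MDCNNs are.

This paper studies a question behind all three: what can many channels do that a few channels and more layers cannot? We first fix the model. Write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$, and $\sigma(u)=\max\{0,u\}$. An *image of order $q$* is an element $x$ of $\Omega=[-1,1]^{\mathbb Z^q}$. Matrix convolution is the case $q=2$.

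**Definition 1** (MDCNNs with downsampling). Let $C_0=1$ and $h^{(0)}=x$. An MDCNN of depth $L$ is given by

$$h^{(l)}(s)=\sigma\Big(\sum_{t\in\mathbb Z^q}W^{(l)}_t\,h^{(l-1)}(\kappa_ls+t)-b^{(l)}\Big),\qquad s\in\mathbb Z^q,\ l\in[L]. \tag{1}$$

Here $\kappa_l\in\mathbb N_+$ is the downsampling factor, $b^{(l)}\in\mathbb R^{C_l}$, and only finitely many of the matrices $W_t^{(l)}\in\mathbb R^{C_l\times C_{l-1}}$ are nonzero. The output is

$$N(x)=\sum_{t}W_t^{(L+1)}h^{(L)}(t)-b^{(L+1)}\in\mathbb R, \tag{2}$$

with finitely many nonzero row vectors $W_t^{(L+1)}$. The network *has $C$ channels* if $C_l\le C$ for all $l$. It has *filter size $K$* if the nonzero matrices of each layer are indexed by a cube with $K$ points per side.

**Remark 2.** The output depends on finitely many pixels, so Definition 1 describes a network whose receptive field does not meet any padding. Biases are shared between positions, as is usual in applications. The definition in [3] also permits padding, position-dependent biases, and irregular downsampling sets, which are excluded here. We do not restrict weights, filter sizes, or receptive fields. In particular, a layer with one channel may contain arbitrarily many computation units.

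The existing results favor depth. Bounded channel numbers give universality for images [4, 5], and a wide convolutional network with one hidden layer can be rewritten exactly as a narrow one of linear depth [6]. However, these results do not determine the cost of narrowing a *deep* network. For the model of Definition 1 with $q\ge2$, our contributions are as follows:

(i) To prove that narrowing can require exponential depth, when the function, its decision region, or its first derivatives are to be retained

(ii) To determine, for an explicit family of functions and all $C\ge6$, the exponent of the least depth up to absolute constant factors and a logarithmic term

(iii) To deduce that no fixed number of channels exactly simulates all other fixed numbers with a depth overhead of one fixed polynomial degree

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs, and Section 4 lists open questions.

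## 2. Main Results

Fix $q\ge2$ and $r\ge1$, and put

$$n=\binom{r+q-1}{q-1}\ge r+1.$$

For matrices, $n=r+1$. Let $\Delta_i$ be the forward difference in the $i$th direction. List the multi-indices of order $r$ as $\alpha_1,\dots,\alpha_n$, with $\alpha_n=(r,0,\dots,0)$, and define

$$z(x)=\big(\Delta^{\alpha_j}x(0)\big)_{j=1}^n\in\mathbb R^n.$$

Our target function applies a continuous form of integer elimination to these differences. Set

$$\tau(a,u)=\Big|\cdots\big|\,||a|-2^nu|-2^{n-1}u\big|\cdots-2u\Big|,\qquad \rho(a,u)=\tau(a+u,u)-u.$$

For $z\in\mathbb R^n$, let $z^1=z$ and define successively

$$u_k=z^k_k,\qquad z^{k+1}_j=\rho(z_j^k,u_k)\quad(k<j\le n). \tag{3}$$

We call (3) *elimination step $k$*. With $\eta=2^{-5n^2}$ and $\theta_{jk}=\eta u_k-\tau(z_j^k,u_k)$, let

$$f(z)=\sigma\Big(\min\Big\{u_n,\ \min_{1\le k<j\le n}\theta_{jk}\Big\}\Big),\qquad F_n(x)=f(z(x)). \tag{4}$$

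The function $F_n$ is continuous, piecewise linear, and positively homogeneous. It depends only on the pixels in $[0:r]^q$.

### 2.1. Lower Bound for Networks with Few Channels

For a Lipschitz function $g$ of finitely many pixels, let $|g|_{1,\infty}=\max_s\|\partial g/\partial x(s)\|_{L^\infty}$. This is the supremum of its absolute difference quotients over pairs of images in $\Omega$ that differ in one pixel.

**Theorem 3.** *Let $q\ge2$, and let $N$ be an MDCNN as in Definition 1, with $C$ channels and depth $L$. Suppose that at least one of the following holds:*

*(a) $\{x\in\Omega:N(x)>0\}=\{x\in\Omega:F_n(x)>0\}$;*

*(b) $|N-F_n|_{1,\infty}<1/2$.*

*Then*

$$L+1\ \ge\ 2^{\lfloor (n-1)/(3C+1)\rfloor}\ \ge\ 2^{n/(4C)-1}. \tag{5}$$

**Remark 4.** Condition (a) covers exact representation, and also any approximation with $|N-F_n|\le\omega F_n$ for some $\omega<1$. The proof applies unchanged to the simpler target $\sigma(u_n)$. The quantities $\theta_{jk}$ are included for the sake of the matching upper bound.

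The theorem also has a consequence for padded networks. Consider images on $[-d:d]^q$ with $d\ge r$, filters supported on $\{-1,0,1\}^q$, no downsampling, and an output read at the central pixel. If $L\le d$, no padded value is used. Hence (a) or (b) forces $L\ge\min\{d+1,\,2^{n/(4C)-1}-1\}$.

### 2.2. Matching Upper Bound

**Theorem 5.** *Let $q\ge2$. There is an absolute constant $c$ such that $F_n$ is represented exactly on $\Omega$ by MDCNNs with filter size 2 and no downsampling, having*

*(a) $n+4$ channels and depth at most $cn^3$;*

*(b) for each $C\ge6$, $C$ channels and depth at most $cn^52^{21n/C}$.*

Let $L_C(n)$ be the least depth of an MDCNN with $C$ channels that equals $F_n$ on $\Omega$, with $L_C(n)=\infty$ if there is none. Taking logarithms in the two theorems gives the following statement.

**Corollary 6.** *Fix $q\ge2$. For large $n$, uniformly in $6\le C\le n/\log_2n$,*

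$$\log L_C(n)=\Theta(n/C).$$

*Moreover, for fixed $C\ge1$ and $C'\ge6$,*

$$\liminf_{n\to\infty}\frac{\log L_C(n)}{\log L_{C'}(n)}\ge\frac{C'}{84\,C}. \tag{6}$$

For these functions, the relevant resource is therefore $C\log L$. Given any $C$ and any exponent $p\ge1$, choose $C'>84Cp$. Then (6) yields networks with $C'$ channels and depth $L$ that have no exact $C$-channel versions of depth $\mathcal O(L^p)$.

The sharing of biases cannot be dropped from Theorem 3.

**Proposition 7.** *If $b^{(l)}$ in (1) may depend on $s$, then $F_n$ is represented exactly on $\Omega$ with 3 channels, filter size 3, and depth $\mathcal O(n^4)$.*

### 2.3. Comparison and Discussion

The closest convolutional results are the exact embeddings of shallow networks by Liu and Hou [3] and Stier [6], whose depth is linear in the number of hidden units or channels being replaced. Theorems 3 and 5 show that, in the setting of Definition 1 with $q\ge2$, no polynomial analogue exists for deep networks. The necessity results of [5] concern architectures that fail to be universal, and the depth bound of [4] is governed by the size of the receptive field. Here six channels already represent the target, and one layer may see all of its pixels. We know of no earlier published superpolynomial depth bound for convolutional networks that is caused by a shortage of channels.

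For FNNs, Lu et al. [7] proved a polynomial lower bound for narrowing and asked whether an exponential one exists. Vardi, Yehudai, and Shamir [8] showed that polynomial depth suffices for approximation with high probability, while their exact construction is exponential in the original depth. We obtain an exponential lower bound for the convolutional version of the question, under the stronger requirements of Theorem 3. We make no claim about uniform or $L^p$ error, and the images on which we prove failure may form a very small set. Separations in the opposite direction, where depth is the scarce resource, include [9] and, for exact computation, [10].

The proof of Theorem 5(a) also gives an FNN for $F_n$ of width $\mathcal O(n)$ and depth $\mathcal O(n^3)$. Thus an exact polynomial-size conversion of FNNs into networks of Definition 1 must let the number of channels grow, as the conversion of Petersen and Voigtlaender [11] does for periodic convolution.

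Several tools come from earlier work. Repeated folding is the device of [9], and networks that keep the input available at every layer appear in [3, 12]. Recursive splitting of time intervals is familiar from time-space lower bounds [13, 14]. The cancellation of unknown register contents in Lemma 13 adapts an idea of Ben-Or and Cleve [15], later developed as catalytic computation [16].

## 3. Proofs of Main Results

The lower bound has two steps. First, on suitable polynomial images, all units of a channel switch on and off together, so the channel provides only one real register for nonlinear computation. Second, elimination with few registers forces repeated recomputation. The upper bound reuses occupied registers, which is possible when their contents are much smaller than the numbers being processed.

### 3.1. Auxiliary Lemmas

Let $\mathcal A=\{\nu\in\mathbb Z:\nu\equiv2\pmod4,\ |\nu|<2^{n+1}\}$. This set has $2^n$ elements. The standard basis of $\mathbb R^n$ is denoted by $\mathbf e_1,\dots,\mathbf e_n$, and $\|\cdot\|$ is the maximum norm.

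**Lemma 8.** *If $u>0$, then $\tau(a,u)=\operatorname{dist}(a,u\mathcal A)$. If also $\nu\in\mathcal A$ and $|a-\nu u|\le u$, then $\tau(a,u)=|a-\nu u|$ and $\rho(a,u)=a-\nu u$.*

*Proof.* Put $\mathcal A_0=\{0\}$ and $\mathcal A_i=\{\pm2^i\}+\mathcal A_{i-1}$, so that $\mathcal A_n=\mathcal A$. The set $\mathcal A_i$ is symmetric, and its positive part is $2^i+\mathcal A_{i-1}$. Hence

$$\operatorname{dist}(a,u\mathcal A_i)=\operatorname{dist}(|a|-2^iu,\,u\mathcal A_{i-1}),$$

and iteration gives the first assertion. The points of $u\mathcal A$ are $4u$ apart. If $|a-\nu u|\le u$, then $\nu u$ is a nearest point to both $a$ and $a+u$, and $a+u\ge\nu u$. This gives the rest. □

A *skip network* of width $C$ and length $T$ is a recursion

$$g_0=0,\qquad p_l(z)=A_lg_{l-1}(z)+B_lz,\qquad g_{l,i}(z)=\varphi_{l,i}(p_{l,i}(z)),\qquad l\in[T], \tag{7}$$

where $z\in\mathbb R^n$, each $p_l$ has at most $C$ entries, and each $\varphi_{l,i}$ is $\sigma$ or the identity. The pairs $(l,i)$ are its *units*.

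For an MDCNN, the argument of $\sigma$ in (1) is called the *preactivation*. We regard (2) as the preactivation at $s=0$ of a layer $L+1$ with one channel and $\kappa_{L+1}=1$. The positions that influence the output lie in the finite sets

$$S_{L+1}=\{0\},\qquad S_{l-1}=\{\kappa_ls+t:s\in S_l,\ W^{(l)}_t\ne0\}.$$

List the monomials in $s\in\mathbb Z^q$ of degree less than $r$ as $m_1,\dots,m_M$, in order of nondecreasing degree. For $\delta>0$ and $z\in\mathbb R^n$, put

$$\Pi_z(s)=\sum_{j=1}^nz_j\frac{s^{\alpha_j}}{\alpha_j!},\qquad \lambda=\delta^{M+1},\qquad x_{\delta,z}=\sum_{k=1}^M\delta^km_k+\lambda\Pi_z.$$

Differences of order $r$ annihilate every $m_k$, and $\Delta^{\alpha_j}\Pi_z=z_j$. Thus $z(x_{\delta,z})=\lambda z$.

**Lemma 9.** *For every MDCNN with $C$ channels and depth $L$, there is a skip network of width $C$ and length $L+1$ with the following property. Let $\mathcal Z\subset\mathbb R^n$ be bounded, and let $\delta>0$ be sufficiently small. Then, on the inputs $x_{\delta,z}$, each channel $i$ of each layer $l\in[L+1]$ satisfies one of these alternatives:*

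*(a) its preactivation is nonzero for all $s\in S_l$ and $z\in\mathcal Z$;*

*(b) its preactivation equals $\lambda p_{l,i}(z)$ for all $s\in S_l$ and $z\in\mathcal Z$.*

*Proof.* Consider a linear filter $(\Lambda x)(s)=\sum_ta_tx(\kappa s+t)$ with finite support. If $\Lambda m_1=\dots=\Lambda m_{k-1}=0$, then $\Lambda m_k$ is constant. Indeed, for fixed $s$, the polynomial $t\mapsto m_k(\kappa s+t)-m_k(t)$ is a combination of monomials of lower degree, hence of $m_1,\dots,m_{k-1}$. Therefore $\Lambda m_k(s)=\Lambda m_k(0)$. In the same way, $\Lambda\Pi_z$ is constant if $\Lambda$ annihilates all the $m_k$.

For a constant $\beta$, there are consequently two cases.

* If $\beta,\Lambda m_1,\dots,\Lambda m_M$ do not all vanish, the first nonzero one is a constant $a\ne0$. Then $\beta+\Lambda x_{\delta,z}(s)=\delta^k(a+\mathcal O(\delta))$ for some $0\le k\le M$, uniformly for $s$ in a finite set and $z\in\mathcal Z$.
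* Otherwise, $\beta+\Lambda x_{\delta,z}(s)=\lambda\,w\cdot z$ for a fixed $w\in\mathbb R^n$ and all $s$.

We construct the skip network layer by layer, maintaining

$$h^{(l)}(s)=\beta_l+\Lambda_lx_{\delta,z}(s)+\lambda g_l(z),\qquad s\in S_l,\ z\in\mathcal Z, \tag{8}$$

for small $\delta$. Here $\beta_l$ is a constant vector and $\Lambda_l$ is a vector of linear filters with common factor $\kappa=\kappa_1\cdots\kappa_l$. None of $\beta_l,\Lambda_l,g_l$ depends on $\delta$ or $\mathcal Z$. For $l=0$, take $\beta_0=0$ and $\Lambda_0$ the identity.

Substitute (8) for layer $l-1$ into (1). The preactivation of channel $i$ in layer $l$ takes the form

$$\beta+\Lambda x_{\delta,z}(s)+\lambda\,\bar w\cdot g_{l-1}(z),$$

where $\bar w$ is row $i$ of $\sum_tW_t^{(l)}$.

In the first case above, this expression has the sign of $a$ for small $\delta$, so (a) holds. Let $\varphi_{l,i}$ be the identity and let row $i$ of $B_l$ be zero. If $a>0$, take $\bar w,\beta,\Lambda$ as the $i$th rows of $A_l,\beta_l,\Lambda_l$. If $a<0$, take these rows to be zero.

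In the second case, the expression equals $\lambda(\bar w\cdot g_{l-1}(z)+w\cdot z)$. Take $\bar w,w$ as the $i$th rows of $A_l,B_l$, let $\varphi_{l,i}=\sigma$, and let the $i$th rows of $\beta_l,\Lambda_l$ be zero. Then (b) holds.

In both cases (8) is preserved. □

The next lemma shows that a short skip network misses some of the hyperplanes on which $f$ bends. Let $\mathscr U$ be the set of lower triangular $n\times n$ matrices with ones on the diagonal and entries from $\mathcal A$ below it. We write $U_k$ for column $k$ of $U$, so $U_n=\mathbf e_n$.

**Lemma 10.** *Consider a skip network of width $C$ and length $T<2^{\lfloor(n-1)/(3C+1)\rfloor}$. There is $U\in\mathscr U$ such that, for all sufficiently small $\varepsilon>0$, the point $z_\varepsilon=\sum_{k<n}\varepsilon^kU_k$ has the following property. If $p_{l,i}(z_\varepsilon)=0$, then $p_{l,i}(z_\varepsilon+\xi\mathbf e_n)=0$ for $0\le\xi\le\varepsilon^n$.*

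*Proof. Step 1: levels.* For $U\in\mathscr U$, define matrices with $n$ columns by

$$\mathbf g_0=0,\qquad \mathbf p_l=A_l\mathbf g_{l-1}+B_lU.$$

Row $i$ of $\mathbf g_l$ equals row $i$ of $\mathbf p_l$ if $\varphi_{l,i}$ is the identity or if the first nonzero entry of that row is positive. Otherwise it is zero.

Let $(p^1,\dots,p^n)$ be row $i$ of $\mathbf p_l$. Induction on $l$ shows that, for small $\varepsilon$,

$$p_{l,i}(z_\varepsilon+\xi\mathbf e_n)=\sum_{k<n}\varepsilon^kp^k+\xi p^n,\qquad0\le\xi\le\varepsilon^n, \tag{9}$$

because the first nonzero coefficient decides the action of $\sigma$. The same induction shows that $p^1,\dots,p^k$ depend only on $U_1,\dots,U_k$.

The *level* of a unit is the least $k$ with $p^k\ne0$. A unit with a zero row has no level. By (9), it suffices to find $U$ for which no unit has level $n$.

*Step 2: a rank bound.* We claim that some $U\in\mathscr U$ has the following property for every $k\in[n-1]$ and every interval of layers $I=[a:b]\subset[T]$.

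> (R) If level $k$ does not occur in $I$, then at most $C$ distinct levels greater than $k$ occur in $I$. If moreover $a=1$, none occurs.

Choose $U$ uniformly at random. Fix $k$ and $I$, and condition on $U_1,\dots,U_{k-1}$. This determines the set $E$ of units in $I$ whose first $k-1$ coefficients vanish. For every other unit in $I$, it also determines whether the row is copied or replaced by zero.

Let $\mathbf p_E$ and $\mathbf g_E$ collect the rows belonging to $E$, ordered by layer. Substituting for all other units of $I$ gives

$$\mathbf p_E=P\mathbf g_{a-1}+QU+V\mathbf g_E.$$

The matrices $P,Q,V$ are determined by the conditioning, and $V$ is strictly lower triangular. The matrix $P$ has at most $C$ columns, and we take $P=0$ if $a=1$. Also, $\mathbf g_E=G\mathbf p_E$ for a diagonal matrix $G$, which may depend on all of $U$. Thus

$$(\mathrm{Id}-VG)\,\mathbf p_E=P\mathbf g_{a-1}+QU, \tag{10}$$

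and $\mathrm{Id}-VG$ is invertible.

Suppose first that $Q\mathbf e_j\in\operatorname{range}P$ for all $j\ge k$. Then $QU_j\in\operatorname{range}P$ for all $j\ge k$. By (10), columns $k,\dots,n$ of $\mathbf p_E$ lie in $(\mathrm{Id}-VG)^{-1}\operatorname{range}P$, and the other columns vanish. Hence $\operatorname{rank}\mathbf p_E\le\operatorname{rank}P$. Rows with distinct levels are linearly independent, so (R) holds.

Otherwise, there is a linear functional $\psi$ that vanishes on $\operatorname{range}P$ and satisfies $\psi(Q\mathbf e_j)\ne0$ for some $j\ge k$. It can be chosen from the conditioned data. If level $k$ does not occur in $I$, then column $k$ of $\mathbf p_E$ vanishes, and (10) gives

$$\psi(Q\mathbf e_k)+\sum_{j>k}U_{jk}\,\psi(Q\mathbf e_j)=0.$$

The left side is a nonzero affine function of independent variables that are uniform on $\mathcal A$. It vanishes with probability at most $2^{-n}$.

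There are at most $(n-1)T^2$ pairs $(k,I)$. Since $T<2^{(n-1)/4}$, this number is less than $2^n$. The union bound proves the claim.

*Step 3: splitting intervals.* Fix $U$ satisfying (R), and suppose that level $n$ occurs. Call an interval *$k$-complete* if all levels $1,\dots,k$ occur in it. By (R) with $a=1$, the interval $[T]$ is $n$-complete.

Let $I$ be $k$-complete, with $k\ge3C+2$, and consider the $3C+1$ levels in $[k-3C:k]$. Let $I_1$ be the shortest initial segment of $I$ containing at least $C+1$ of them. A layer has at most $C$ units, so $I_1$ contains at most $2C$ of them. Hence $I\setminus I_1$ also contains at least $C+1$. By (R), both parts are $(k-3C-1)$-complete.

Repeating this split gives $2^{\lfloor(n-1)/(3C+1)\rfloor}$ disjoint nonempty subintervals of $[T]$, contrary to the assumption on $T$. □

We now turn to the upper bounds. A *program* acts on real registers $R_1,\dots,R_p$, initially zero, by a fixed list of instructions of the forms

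$$R_i\leftarrow aR_i+bR_j\ \ (j\ne i),\qquad R_i\leftarrow|R_i|,\qquad R_i\leftarrow R_i+z_j,$$

where $a,b$ are constants. Its output is one of the registers. An instruction of the last kind has *cost* $n$, and the others have cost 2.

If two registers hold $a$ and $u$, then $a$ can be replaced by $\tau(a,u)$ or $\rho(a,u)$ at cost $\mathcal O(n)$, with no further register. The minimum of two registers can be formed in place at constant cost, using $\min\{a,b\}=b+\frac12(a-b)-\frac12|a-b|$.

**Lemma 11.** *If a program with $p$ registers and cost $T$ computes $g(z)$, then $g(z(x))$ is represented on $\Omega$ by an MDCNN with $p+2$ channels, filter size 2, no downsampling, and depth at most $T$.*

*Proof.* Use one channel for $x$, one for each register, and one as scratch space. At position $s$, the network runs the program on the differences of $x$ at $s$.

All quantities involved are bounded uniformly in $x\in\Omega$ and $s$. As in [3], any of them can be passed through $\sigma$ unchanged by adding a large constant. The bias of the next layer removes the constant.

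The first kind of instruction takes one layer. For the second, put $\sigma(-R_i)$ in the scratch channel and then add twice this value to $R_i$. For the third, form $\Delta^{\alpha_j}x$ in the scratch channel by $r$ successive differences and then add it to $R_i$. This takes $r+1\le n$ layers. The output is read at $s=0$. □

Call $z$ *$k$-regular* if $\theta_{ji}>0$ whenever $i<k$ and $j>i$. Every $z$ is 1-regular. If $z$ is $k$-regular, then $u_i>0$ for $i<k$, since $\tau\ge0$. Lemma 8 then gives numbers $\nu_{ji}\in\mathcal A$ with

$$z_j^{i+1}=z_j^i-\nu_{ji}u_i,\qquad|z_j^{i+1}|<\eta u_i\qquad(i<k,\ j>i). \tag{11}$$

In particular, $u_1>\dots>u_{k-1}>0$. Put $H=2^{n(n+1)}$. Since $n\ge2$, we have $32H^2\eta\le1$.

**Lemma 12.** *Let $z$ be $k$-regular, $1\le a<k\le n$, $J_0=[a:k-1]$, and $J\subset[k:n]$. Apply elimination steps $a,\dots,k-1$ to the vector $(z^a_j+\gamma_j)_{j\in J_0\cup J}$, where $\|\gamma\|\le u_{k-1}/(4H)$. The entries of the result with indices in $J$ are*

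$$z^k_J+\gamma_J+\Gamma\gamma_{J_0},$$

*where the matrix $\Gamma$ does not depend on $\gamma$. Moreover, $\|\gamma_J+\Gamma\gamma_{J_0}\|\le H\|\gamma\|$.*

*Proof.* Suppose that before step $i$ the remaining entries are $z_j^i+\gamma^i_j$, with

$$\|\gamma^i\|\le2^{(n+1)(i-a)}\|\gamma\|.$$

Then $2^{n+1}\|\gamma^i\|\le u_i/4$. The pivot $\hat u=u_i+\gamma_i^i$ is therefore at least $3u_i/4$, and (11) gives

$$|z_j^i+\gamma_j^i-\nu_{ji}\hat u|\le\eta u_i+2^{n+1}\|\gamma^i\|\le\hat u.$$

By Lemma 8, the step produces $z_j^{i+1}+\gamma_j^{i+1}$, where $\gamma_j^{i+1}=\gamma_j^i-\nu_{ji}\gamma_i^i$. This continues the induction. The recursion is linear, its coefficients do not depend on $\gamma$, and only indices in $J_0$ serve as pivots. Both assertions follow. □

Fix $D\in[n]$, and take three banks $X,Y,Z$ of $D$ registers each. Put $k_m=1+mD$. Vectors with fewer than $D$ entries are padded with zeros.

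**Lemma 13.** *Let $m\ge0$, $k_m\le n$, and $J\subset[k_m:n]$ with $|J|\le D$. There is a list of instructions on $X,Y,Z$, of cost $\mathcal O(n^36^m)$, that adds $z_J^{k_m}$ to $Y$ and leaves $X$ unchanged, provided that either $m=0$, or $z$ is $k_m$-regular and initially*

$$\|X\|,\|Y\|\le2\eta u_{k_m-1}. \tag{12}$$

*The initial contents of $Z$ are arbitrary and may be overwritten.*

*Proof.* For $m=0$, add the inputs directly. At any stage $m$, exchanging the banks, or negating a bank before and after the list, allows us to add to or subtract from either $X$ or $Y$.

Let $m\ge1$, and put $a=k_{m-1}$, $k=k_m$, $J_0=[a:k-1]$, and $u=u_{k-1}$. A *round* consists of the following operations:

1. Add $z^a_{J_0}$ to $X$ and $z^a_J$ to $Y$, by two calls of stage $m-1$.
2. Copy $X$ to $Z$. Perform elimination steps $a,\dots,k-1$ on $Z$ and the first $|J|$ registers of $Y$.
3. Subtract $z^a_{J_0}$ from $X$ by a third call, and then negate $X$.

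The full list doubles $Y$, performs two rounds, and halves $Y$. Unused registers of $Y$ are thereby restored, so we omit them from the formulas.

Let $X_0,Y_0$ be the initial contents. Whenever the calls and Lemma 12 apply, the two rounds give

$$(X_0,\,2Y_0)\longmapsto(-X_0,\ 2Y_0+z^k_J+\Gamma X_0)\longmapsto(X_0,\ 2Y_0+2z_J^k). \tag{13}$$

Halving $Y$ then gives the required result.

We check the size conditions in order of execution. By (11), (12), and Lemma 12, the three states in (13) have norms at most $4\eta u$, $\eta u+4H\eta u$, and $6\eta u$. Each is at most $5H\eta u\le u/(4H)$, so Lemma 12 applies in both rounds.

If $m=1$, the calls need no condition. If $m\ge2$, then (11) gives $u\le u_a<\eta u_{a-1}$ and $\|z^a\|<\eta u_{a-1}$. At the start of any call, each register of $X$ and $Y$ holds a number of modulus at most $u$, possibly increased by one entry of $z^a$. Its modulus is thus at most $2\eta u_{a-1}$, which is (12) for stage $m-1$.

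Finally, the costs satisfy $T_0\le n^2$ and $T_m\le6T_{m-1}+\mathcal O(n^3)$. □

### 3.2. Proofs of Main Theorems

*Proof of Theorem 3.* The second inequality in (5) follows from $\lfloor(n-1)/(3C+1)\rfloor\ge n/(3C+1)-1$. Suppose that the first inequality fails. Take the skip network of Lemma 9, and apply Lemma 10 to it with $T=L+1$.

We first determine $f$ near $z_\varepsilon$. Write $z=Uy$, so that $z_\varepsilon$ corresponds to $y=(\varepsilon,\dots,\varepsilon^{n-1},0)$. For small $\varepsilon$, and $y$ near this point,

$$\Big|\sum_{i=k+1}^jU_{ji}y_i\Big|<\frac{\eta y_k}2\qquad(k<j).$$

Lemma 8 and induction on $k$ give $z_j^k=\sum_{i=k}^jU_{ji}y_i$, $u_k=y_k$, and $\theta_{jk}>\eta y_k/2$. Near $z_\varepsilon$, the minimum in (4) is therefore attained by $u_n=y_n$. Thus

$$f(z)=\sigma(\ell(z)),\qquad\ell(z)=(U^{-1}z)_n,\qquad\ell(z_\varepsilon)=0,\qquad\ell(\mathbf e_n)=1.$$

Fix such an $\varepsilon$, small enough for Lemma 10.

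Regard $N$ and $F_n$ as functions of the pixels in the finite set $S=S_0\cup[0:r]^q$. Let $\mathcal Z$ be the unit ball around $z_\varepsilon$. Choose $\delta$ small enough for Lemma 9, and so that $x_0=x_{\delta,z_\varepsilon}|_S$ lies in $(-1,1)^S$. Put $v=\Pi_{\mathbf e_n}|_S$. By homogeneity,

$$F_n(x)=\sigma\big(\ell(z(x))\big)\ \text{ near }x_0,\qquad \ell(z(x_0))=0,\qquad\ell(z(v))=1. \tag{14}$$

Let $\pi$ be a preactivation in layer $l$ at a position of $S_l$. If $\pi(x_0)=0$, then alternative (b) of Lemma 9 holds for its channel. The image $x_0+\xi v$ corresponds to the parameter $z_\varepsilon+(\xi/\lambda)\mathbf e_n$. Lemma 10 therefore gives $\pi(x_0+\xi v)=0$ for small $\xi\ge0$.

We claim that each preactivation $\pi$ in layer $l$ at a position of $S_l$ has a constant $c_\pi$ with

$$\pi(x+\xi v)=\pi(x)+c_\pi\xi,\qquad c_\pi=0\ \text{ if }\pi(x_0)=0, \tag{15}$$

for all $x\in\mathbb R^S$ near $x_0$ and all small $|\xi|$. We argue by induction on the layer. The identity is clear in the first layer. Whenever it holds and $\pi(x_0)=0$, setting $x=x_0$ and using the previous paragraph gives $c_\pi=0$. An identity of the same form then holds for $\sigma\circ\pi$: either $\pi(x_0)\ne0$ and $\sigma$ is linear near that value, or $c_\pi=0$. Affine combinations carry the identity to the next layer. In particular, (15) holds for $\pi=N$.

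For small $\xi>0$, put $x_\pm=x_0\pm\xi v$. By (15), $N(x_+)$ and $N(x_-)$ are both positive, both negative, or both zero. By (14), $F_n(x_+)=\xi$ and $F_n(x_-)=0$. Hence condition (a) of the theorem fails.

Let $\chi$ be the image equal to one at the pixel $(r,0,\dots,0)$ and zero elsewhere. Only the difference with index $\alpha_n$ involves this pixel, so $z(\chi)=\mathbf e_n$. For small $\xi'\in(0,\xi)$, (15) gives

$$N(x_++\xi'\chi)-N(x_+)=N(x_-+\xi'\chi)-N(x_-).$$

By (14), the corresponding increments of $F_n$ are $\xi'$ and $0$. One of the two increments of $N-F_n$ therefore has modulus at least $\xi'/2$. Hence condition (b) fails as well, a contradiction. □

*Proof of Theorem 5.* For (a), read $z$ into $n$ registers and perform (3) in place. Before step $k$, compute each $\theta_{jk}$ in one further register, and keep the running minimum in another. Include $u_n$ in the minimum and apply $\sigma(a)=(a+|a|)/2$. The program has $n+2$ registers and cost $\mathcal O(n^3)$, so Lemma 11 gives (a).

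For (b), let $D=\min\{n,\lfloor C/3\rfloor-1\}$. Use the banks $X,Y,Z$ and one register for the running minimum. Lemma 11 then requires $3D+3\le C$ channels.

To compute $\theta_{jk}$, let $m=\lfloor(k-1)/D\rfloor$ and $a=k_m$. The set $[a:k]$ has at most $D$ elements. Clear $X$ and $Y$, and use Lemma 13 to add $z^a_{[a:k]}$ to $X$ and $z^a_j$ to $Y$. Perform elimination steps $a,\dots,k-1$ on these registers to obtain $u_k$ and $z_j^k$, and then form $\theta_{jk}$. If $z$ is $k$-regular, both calls are valid by (11), so the value is correct. The same procedure with $k=n$, omitting $Y$, computes $u_n$ when $z$ is $n$-regular. The program outputs $\sigma$ of the minimum of all the computed values.

If $z$ is $n$-regular, every value is correct and the output is $f(z)$. Otherwise, let $k$ be the least index for which some $\theta_{jk}\le0$. Then $z$ is $k$-regular, so this value is computed correctly. Whatever the other computed values are, the output is $0=f(z)$. The program is thus correct on all of $\mathbb R^n$.

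Its cost is $\mathcal O(n^56^{\lfloor(n-1)/D\rfloor})$. If $D=n$, the exponent is zero. Otherwise $D=\lfloor C/3\rfloor-1\ge C/8$, and $6^8<2^{21}$ gives the stated bound. □

*Proof of Proposition 7.* Use the program from Theorem 5(a), which has $\mathcal O(n^3)$ instructions. The first channel holds $x$. The second holds register $R_i$ at position $(i,0,\dots,0)$, and the third is scratch space.

Each instruction amounts to at most two successive additions to a register $R_i$. Each added term is a multiple of one register, or $2\sigma(-R_i)$, or some $z_j$. Form this term in the scratch channel and shift it to the position of $R_i$, using $\mathcal O(n)$ layers. Sufficiently large biases at all other positions make the scratch channel vanish there. Then add it to the second channel. Constant offsets are handled as in Lemma 11, now position by position. The total depth is $\mathcal O(n^4)$. □

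## 4. Conclusion and Future Work

For matrix and higher-order convolution with shared biases and no padding in the receptive field, channels can be exponentially more valuable than depth. For the functions $F_n$, exact representation with $C$ channels requires depth $2^{\Theta(n/C)}$ in the range $6\le C\le n/\log_2n$. The lower bound persists for decision regions and for approximation in the $W^{1,\infty}$ seminorm.

Two questions remain open here. The first concerns vectors. Our argument uses the fact that homogeneous polynomials of degree $r$ in at least two variables form a space of growing dimension. In one variable this space is a line, and we do not know whether a bounded number of channels always suffices at polynomial depth. The second is whether the exponent $C'/C$ in (6) has the largest possible order, or whether two fixed channel numbers, both large, can be separated superpolynomially.
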